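# The Slowest Network to Sample: The Exact Worst Case for Collecting n Nodes by Random Walk, for Large n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random-walk crawler pays for steps but delivers distinct nodes. The analysis of QMSampler converts one into the other through the worst-case cover time. That bound concerns a network with exactly n nodes, whereas a crawler collects n nodes of a larger network. For the latter task, Barnes and Feige proved an O(n³) bound on the expected number of steps. We determine the worst case over all connected simple graphs and starting nodes, for all sufficiently large n, to within o(1) steps. It equals 4n³/27 − n²/12 + O(n). The unique extremal graph is a barbell: two cliques of ⌊2n/3⌋ nodes joined by a path of ⌈n/3⌉ edges, with the walk started in the middle. Thus the cover-time constant 4/27 survives, but collecting n nodes can take about n²/36 steps longer than covering any n-node graph. We also give a high-probability step budget that is asymptotically optimal as n grows and the failure probability tends to zero.

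## 1. INTRODUCTION

Online Social Networks (OSNs) are often sampled by Random Walk (RW), which needs only the neighbor list of the current node. Shuai, Yang, Shen, Yu and Chen [13] proposed QMSampler, which decides how many nodes to collect from each of several OSNs to meet a quality requirement. To run it with RW, one must know how many steps yield n distinct nodes. The proof of their Theorem 10 answers this by appealing to the worst-case cover time, which is (4/27 + o(1))n³ [7]. That appeal raises two questions.

**Sampling a Larger Network.** A cover-time bound applies when the whole network has n nodes. A crawled OSN may be arbitrarily large, the sampled set is random, and its nodes may have many neighbors outside it. Barnes and Feige [3] showed that O(n³) expected steps still suffice. Is the constant still 4/27?

**The Worst Network.** The cover time is maximized by a lollipop, that is, a clique with a path attached [10]. Can a larger network use nodes that are never collected to delay the crawler further?

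The answer to both questions is yes. Let D(n) be the supremum, over all connected simple graphs with at least n nodes and all starting nodes, of the expected time for RW to visit n distinct nodes. Table 1 compares the results.

**Table 1: Worst-case expected number of RW steps.**

| Task | Network size | Worst case | Source |
|---|---|---|---|
| Hit a given node | n | 4n³/27 − n²/9 + O(n), lollipop | [5] |
| Visit all nodes | n | (4/27 + o(1))n³, lollipop | [7, 10] |
| Collect n nodes | any | O(n³) | [3] |
| Collect n nodes | any | 4n³/27 − n²/12 + O(n), barbell | Theorem 2 |
| Collect n nodes | at least 2n | 4n³/27 − n²/9 + o(n²) | Theorem 3 |

The contributions are the following.

- For sufficiently large n, with k = ⌊2n/3⌋ and b = ⌈n/3⌉, we prove
$$D(n)=bk(k-1)+b^2+\lfloor b^2/4\rfloor+o(1),$$
and we identify the unique extremal network and its worst starting nodes.
- We show that an excess of order n² over the lollipop requires a network with (5/3 + o(1))n nodes.
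- For sufficiently large n, we show that (4/27)n³(1 + ln(1/δ)) steps collect n nodes with probability at least 1 − δ, and that (4/27 − o(1))n³ ln(1/δ) steps can be necessary.

Section 2 discusses earlier work. Section 3 bounds the sampling time and describes the networks that come close to the bound. Section 4 derives the guarantees for size-constrained and time-constrained sampling, and Section 5 concludes.

## 2. RELATED WORK

Aleliunas et al. [2] bounded the cover time by walking around a spanning tree, and Chandra et al. [6] expressed commute times through effective resistance. Brightwell and Winkler [5] proved that lollipops maximize the hitting time. Feige [7] obtained the constant 4/27 for the cover time by trading the number of edges against the resistance of a spanning tree. A recent preprint [10] proves that lollipops maximize the cover time exactly, and also treats target sets fixed in advance. In all of these results, n is the size of the whole graph.

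For n nodes of an arbitrary graph, Barnes and Feige [3] proved the O(n³) bound conjectured by Linial. Benjamini and Salez [4] recently revisited the growth of the range and quote O(n³) as the optimal universal estimate. We know of no earlier determination of the constant or of the extremal graph.

Our proof uses the spanning-tree method of [2, 7], a variant of the covering bound of Matthews [12], and a greedy construction of trees with many leaves in the style of Kleitman and West [9]. Treating a node differently once its neighborhood has been seen is in the spirit of [3]. The term b² + ⌊b²/4⌋ is the classical cover time of a path from its middle (see [8]). The new steps are a reduction from the random sample to a deterministic quantity, and a stability analysis of that quantity to within o(n²).

## 3. SAMPLING TIME

A *network* G is a connected simple undirected graph with finite degrees and at least n nodes. RW moves to a uniformly random neighbor at each step. Its position at time t is X_t, and T is the first t for which |{X_0, …, X_t}| = n.

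An infinite network can be replaced by the ball of radius 2n around the start. This preserves the law of T and leaves at least 2n nodes, so we assume that G is finite. Statements involving o(·) concern an arbitrary sequence of instances with n → ∞, and constants in O(·) are absolute. Table 2 lists the notation.

**Table 2: Notation.**

| Symbol | Meaning |
|---|---|
| d(w), N[w] | degree and closed neighborhood of w in G |
| G[S] | subgraph induced by S |
| R(u, Z) | effective resistance between a node u and a node or set Z |
| H_j | 1 + 1/2 + … + 1/j, with H_0 = 0 |
| M | 4n³/27 − n²/9 |

We use four standard facts [1, 11].

- **(F1)** If σ is a stopping time of finite mean with X_σ = X_0, the mean number of visits to w during [0, σ) is d(w)·Eσ/(2|E(G)|).
- **(F2)** An excursion from u hits a set Z not containing u with probability 1/(d(u)R(u, Z)).
- **(F3)** Resistance is a metric on nodes, and R(u, Z) is the least energy of a unit flow from u to Z. In particular, nodes with j common neighbors have resistance at most 2/j.
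- **(F4)** Crossing a bridge from an endpoint whose side contains m edges takes 2m + 1 expected steps.

Forgetting the nodes visited before a stopping time can only delay T. We call this *restarting*.

### 3.1 Tours

A *tour from u* is a stopping time σ of finite mean with X_σ = X_0 = u. Its *cost* is Eσ/(2|E(G)|). By (F1), a tour of cost c visits each node w exactly c·d(w) times on average. By (F2), the *round trip* that goes from u to Z and then back to u has cost R(u, Z).

**Lemma 1.**

(a) *Suppose a tree in G is rooted at u and each node v has c(v) children. Then some tour from u visits the whole tree at cost at most Σ_v H_{c(v)}.*

(b) *Let u ∈ K and 2 ≤ |K| ≤ n, and suppose R(u, v) ≤ r for all v ∈ K. The tour that makes excursions from u until all of K has been visited costs at most r(2 + ln n).*

(c) *Suppose all resistances in G[K] are at most r, and e ≥ 1 edges join K to a set Z disjoint from K. Then R(u, Z) ≤ r + 1/e for all u ∈ K.*

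**Proof.** (a) While a set Z of j ≥ 1 children of u remains untreated, walk from u until some v ∈ Z is hit. Run the tour of the subtree of v, return to u, and mark v as treated. Apart from the inserted tour, this round costs R(u, Z) ≤ 1/j. Each subtree tour is run exactly once, and expected durations add by the strong Markov property. Induction gives the bound.

(b) Let Y be the number of excursions. By (F2) and a union bound,
$$P(Y>j)\le\min\{1,\ ne^{-j/(d(u)r)}\}.$$
Hence EY ≤ 1 + d(u)r(1 + ln n). The cost is EY/d(u), and (F2) implies 1/d(u) ≤ r.

(c) For each of the e edges, send a unit flow of energy at most r inside G[K] from u to its endpoint in K, and then across the edge. Average these flows. By convexity the energy inside G[K] is at most r, and the e edges contribute 1/e. ∎

### 3.2 Reduction to a Single Crawl

A *crawl* is a pair (S, y) such that |S| = n, y ∈ S, and both G[S] and G[S∖{y}] are connected. Its *interior* is
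$$S^\circ=\{w: N[w]\subseteq S\setminus\{y\}\}.$$
The walk produces the random crawl S = {X_0, …, X_T}, y = X_T.

Let c_w be the first time at which all of N[w] has been visited. For the walk started at w, let L(w) be the mean number of visits to w before T, and let U(w) be the mean number before min(T, c_w). These numbers are deterministic. Put
$$\Phi(S,y)=\sum_{w\in S^\circ}L(w)+\sum_{w\in S}U(w).$$
If a tour from w of cost c always visits at least n nodes, then L(w) ≤ c·d(w). If it always visits N[w], then U(w) ≤ c·d(w).

**Lemma 2.** *For every start x, E_xT ≤ E_xΦ(S, y). Moreover, U(w) ≤ min(d(w), n)H_n for every w.*

**Proof.** Fix w and split its visits before T at time c_w. Visits before min(T, c_w) occur only if w is reached before T, in which case w ∈ S. Restarting at the first visit to w bounds their mean by P(w ∈ S)U(w).

Visits during [c_w, T) occur only if c_w < T, which is exactly the event w ∈ S°. Restarting at the first visit to w at or after c_w bounds their mean by P(w ∈ S°)L(w). Summing over w proves the first claim.

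Let d = d(w) and j = min(d, n − 1). Once departures from w have reached j different neighbors, either c_w or T has occurred. The mean number of departures needed is
$$\sum_{i=0}^{j-1}\frac d{d-i}\le jH_j.\qquad∎$$

### 3.3 The Leading Constant

Fix a crawl (S, y), and let A be the set of nodes of S° with degree at least n^{3/4}. The next lemma shows that these nodes add almost nothing to the cost of a tour.

**Lemma 3.** *For all u ∈ S° and w ∈ S,*
$$L(w)/d(w)\le n-|A\cup N[u]|+O(n^{3/4}).$$

**Proof.** Grow a spanning tree of G[S], beginning with the full star at u. If some tree node has at least √n neighbors in S outside the tree, attach all of them to it. Call this a *big step*. Otherwise attach a single node of S, in a *small step*.

There are at most √n big steps. Each of them, and the initial star, adds at most H_n to Σ H_{c(v)}. A small step adds at most 1. It remains to count the nodes v ∈ A added in small steps.

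If such a node v has at least √n neighbors outside the tree, the next step is big. This happens at most √n times. Otherwise v has at least n^{3/4} − √n neighbors already in the tree, since N[v] ⊆ S.

A fixed node z is an earlier neighbor of fewer than √n nodes added in small steps. Indeed, just before the first such step, z had fewer than √n neighbors in S outside the tree. The second case therefore occurs at most n^{3/2}/(n^{3/4} − √n) = O(n^{3/4}) times.

Thus there are at most n − |A ∪ N[u]| + O(n^{3/4}) small steps. Moving the root to w increases Σ H_{c(v)} by at most 1. Now apply Lemma 1(a). ∎

**Theorem 1.** *D(n) ≤ 4n³/27 + O(n^{11/4}).*

**Proof.** By Lemma 2 it suffices to bound Φ. The U terms total O(n² log n). Lemma 1(a) gives L(w) ≤ n·d(w), so S°∖A contributes at most n^{11/4}. If A is empty, we are done.

Otherwise let s = max_{u∈A} |A ∪ N[u]|. Then |A| ≤ s, and d(w) ≤ s for w ∈ A. Lemma 3 yields
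$$\Phi\le (n-s)\sum_{w\in A}d(w)+O(n^{11/4})\le s^2(n-s)+O(n^{11/4}).\tag{1}$$
Finally, s²(n − s) ≤ 4n³/27. ∎

**Lemma 4.** *If Φ(S, y) ≥ (4/27 − o(1))n³, there is a set K_0 ⊆ A such that |K_0| and the minimum degree of G[K_0] are both (2/3 + o(1))n. Moreover, some u ∈ K_0 has L(u)/d(u) ≥ (1/3 − o(1))n.*

**Proof.** Inequality (1) forces s = (2/3 + o(1))n and Σ_{w∈A} d(w) = s² − o(n²). Hence |A| = s − o(n). Each node of A has at most s − |A| = o(n) neighbors outside A, so G[A] misses only o(n²) edges. Deleting o(n) nodes of low degree in G[A] leaves the required K_0.

The deleted nodes contribute o(n³) to Φ. Thus the sum of L over K_0 is at least (4/27 − o(1))n³, while the sum of degrees is at most (4/9 + o(1))n². This gives u. ∎

### 3.4 Structure of Slow Crawls

**Definition 1.** A *trap* consists of a set K of k nodes, with 0.66n ≤ k ≤ 0.67n, and a path p_0, …, p_b with b = n − k, such that:

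- p_0 is the only path node in K, and p_0p_1 is the only edge of G leaving K;
- the *inner nodes* p_1, …, p_{b−1} have degree 2 in G;
- G[K] misses at most n/3 edges.

Nothing is assumed about the part of G beyond p_b.

**Lemma 5.** *Fix ε > 0. If n is sufficiently large and E_xT ≥ M − (1/9 − ε)n², then x belongs to a trap with b = (1/3 + o(1))n, and x ≠ p_b.*

**Proof.** By Lemma 2, some crawl with x ∈ S∖{y} satisfies
$$\Phi(S,y)\ge 4n^3/27-(2/9-\varepsilon)n^2.\tag{2}$$
Take K_0 and u from Lemma 4.

*Step 1: the dense part.* Let K be the set of nodes of G with at least √n neighbors in K_0. Since K_0 ⊆ S°, we have K_0 ⊆ K ⊆ S∖{y}.

Any two nodes of K_0 have at least n/2 common neighbors in K_0, so resistances in G[K_0] are at most 4/n. By Lemma 1(c), applied inside G[K], and the triangle inequality, resistances in G[K] are at most r = 3/√n. By Lemma 1(b), K can be toured from any of its nodes at cost o(1).

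Put k = |K|, B = S∖K and b = |B|. Let μ be the number of edges missing from G[K], and let e be the number of edges of G leaving K.

*Step 2: branching makes tours cheaper.* Let G/K be the simple graph obtained by contracting K to a root. Let Λ ≥ 1 be the largest number of leaves (childless nodes) in a subtree of G/K that contains the root and at most b other nodes. These trees may use nodes outside S. Extending a tree never reduces its number of leaves, so some tree with exactly b non-root nodes has Λ leaves.

From any w ∈ K, first tour K. Then tour this tree as in Lemma 1(a), with w acting as the root. When j children of the root remain, the round trip costs at most r + 1/j by Lemma 1(c). The root has at most Λ children. For c ≥ 1 we have H_c ≤ c − (c − 1)/2, and the tree satisfies
$$\sum_v c(v)=b,\qquad \sum_{v:\,c(v)\ge1}(c(v)-1)=\Lambda-1.$$
The tour visits n nodes, so
$$L(w)/d(w)\le b-\gamma+o(\Lambda)\quad\text{for all }w\in K,\tag{3}$$
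with γ = (Λ − 1)/2. Here o(Λ) means Λ·o(1).

Apply (3) to u, and note that b ≤ n − |K_0|. This gives
$$b=(1/3+o(1))n,\qquad |K\setminus K_0|=o(n),\qquad \Lambda=o(n).$$
In particular Λ < b, so K has at most Λ outside neighbors. Each has at most √n + |K∖K_0| neighbors in K. Hence e = o(Λn).

*Step 3: the U terms.* Suppose w ∈ K has j neighbors outside K. A tour of K followed by j round trips visits N[w] at cost at most j + o(1). Also d(w) ≤ k + Λ ≤ n. Therefore
$$\sum_{w\in K}U(w)\le ne+o(n^2)=o(\Lambda n^2).$$

A node w ∈ B at distance at most b − Λ − 1 from K has at most Λ + 1 neighbors in G/K. Otherwise a shortest path to w, together with Λ + 1 further neighbors of w, would contradict the definition of Λ.

At most Λ + 1 nodes of B are farther from K. Indeed, if there is one, then connectivity of G[S] puts a node of B at each of the distances 1, …, b − Λ − 1. By Lemma 2,
$$\sum_{w\in B}U(w)\le H_n\big((\Lambda+1)b+e+(\Lambda+1)n\big)=o(\Lambda n^2).$$

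*Step 4: the L terms outside K.* Every forest in G[B] extends to a spanning tree of G[S]/K. Applying this to a star shows that G[B] has maximum degree at most Λ + 1.

If Λ = 2, then G[B] cannot contain two disjoint stars with three edges each, since they would force three leaves. In that case all its nodes of degree 3 lie within distance 2 of one another, so there are at most 10 of them.

Set θ = 0 if Λ ≤ 2, and θ = Λ − 1 otherwise. All neighbors of an interior node lie in S, so
$$\sum_{w\in B\cap S^\circ}d(w)\le(2+\theta)b+10+e.$$
Lemma 3 gives L(w)/d(w) ≤ (1/3 + o(1))n throughout S. Thus the L terms of B ∩ S° total at most (2 + θ)n²/9 + o(Λn²).

*Step 5: comparison.* Suppose (3) holds for some γ ∈ [0, Λ]. The preceding steps give
$$\Phi\le\big(k(k-1)-2\mu+e\big)\big(b-\gamma+o(\Lambda)\big)+(2+\theta)\frac{n^2}9+o(\Lambda n^2).$$
We have k²b ≤ 4n³/27, kb = (2/9 + o(1))n² and k² = (4/9 + o(1))n². Comparing with (2),
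$$\frac{4\gamma-\theta}{9}+\Big(\frac23-o(1)\Big)\frac{\mu}{n}\le\frac29-\varepsilon+o(\Lambda).\tag{4}$$

Take γ = (Λ − 1)/2. Then 4γ − θ equals 2 if Λ = 2, and equals Λ − 1 if Λ ≥ 3. Both cases contradict (4) for large n, so Λ = 1.

Consequently a spanning tree of G[S]/K is a path from the root through nodes p_1, …, p_b. The node p_1 is the only outside neighbor of K. By Step 3, the nodes p_1, …, p_{b−2} have degree 2 in G/K.

Two possible defects remain. If e ≥ 2, the round trip from w ∈ K to p_1 costs at most 1/2 + r. If p_{b−1} has two neighbors other than p_{b−2}, both lie outside K ∪ {p_1, …, p_{b−1}}. The innermost round trip may then go to whichever is hit first, at cost at most 1/2. In either case (3) holds with γ = 1/2, which again contradicts (4).

Finally, (4) with γ = 0 gives μ ≤ n/3. Hence S is the node set of a trap. Since y ∉ K and G[S∖{y}] is connected, y = p_b, and so x ≠ p_b. ∎

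### 3.5 Random Walks in a Trap

**Lemma 6.** *Consider a trap in which G[K] misses μ edges, with n sufficiently large.*

(a) *The expected time from p_0 to p_b is f = b(k(k − 1) − 2μ) + b², and f ≤ M + O(n).*

(b) *From any u ∈ K, the probability of hitting p_b before visiting all of K is O(n⁻² log n).*

(c) *For every u ∈ K, E_uT ≤ M + O(n log n).*

(d) *If the walk is at p_0 and has visited the whole path, the expected remaining time until T is O(n log n).*

**Proof.** (a) Summing (F4) over the b bridges gives f. Writing k = 2n/3 + j, where |j| ≤ n/100, we have
$$bk(k-1)+b^2=M-nj^2-j^3-nj/3+2j^2\le M+O(n).\tag{5}$$

(b) Any two nodes of K have at least k − 2 − μ ≥ 0.3n common neighbors in K. Thus resistances in G[K] are at most 7/n. By Lemma 1(b), visiting K takes O(log n) excursions from u on average. Since R(u, p_b) ≥ b and d(u) ≥ 0.3n, each excursion hits p_b with probability O(n⁻²). By Wald's identity, the mean number of these excursions that hit p_b is O(n⁻² log n).

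(c) Until it hits p_0, the walk is RW on G[K], where commute times are at most k²·7/n = O(n). It then reaches p_b in f expected steps. If it has visited all of K by then, T has occurred. Otherwise we restart, which adds O(n⁻² log n)·D(n) = O(n log n) by (b) and Theorem 1.

(d) It suffices to visit all of K. Until p_b is hit, the walk is RW on the subgraph induced by the trap. In that subgraph the tour of Lemma 1(b) lasts O(n log n) expected steps. If p_b is hit before K has been visited, we restart as in (c). ∎

For an inner node p_i, the gambler's ruin formulas and restarting give
$$E_{p_i}T\le i(b-i)+\Big(1-\frac ib\Big)E_{p_0}T+\frac ib\,E_{p_b}T.\tag{6}$$

**Lemma 7.** *For sufficiently large n, D(n) ≤ M + 0.12n². Moreover, in any trap with d(p_b) ≤ 2, we have E_{p_b}T ≤ M − 0.3n².*

**Proof.** Suppose D(n) > M + 0.12n², and choose an instance with E_xT ≥ D(n) − 1/n. By Lemmas 5 and 6(c), x is an inner node p_i of a trap. Insert E_{p_b}T ≤ D(n) into (6), rearrange, and divide by 1 − i/b ≥ 1/b. The result is
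$$D(n)\le ib+M+O(n\log n).$$
This is a contradiction, since b² ≤ 0.1156n².

If d(p_b) = 1, then E_{p_b}T ≤ b² + O(n log n) by Lemma 6(d).

If d(p_b) = 2, let z be the neighbor of p_b outside the trap. From p_b, the walk hits {p_0, z} in b expected steps. It hits p_0 first with probability 1/(b + 1), and in that case it has visited the whole path. Lemma 6(d) and restarting give
$$E_{p_b}T\le\frac b{b+1}\,(M+0.12n^2)+O(n).$$
The claim follows because M/(b + 1) ≥ 0.43n². ∎

We can now show that a walk much slower than M needs a dense set at both ends of the path.

**Lemma 8.** *Fix ε > 0. Suppose n is sufficiently large and E_xT ≥ M + εn². Then x is an inner node of a trap with b = (1/3 + o(1))n. For every such trap, d(p_b) ≥ 3, and there is a second trap (K′; p′_0, …, p′_{b′}) with*
$$b'\le b,\qquad b'=(1/3+o(1))n,\qquad p'_j=p_{b-j}\quad(0\le j\le b').$$
*The network consists of the disjoint graphs G[K] and G[K′] and the path joining them. In particular, it has (5/3 + o(1))n nodes.*

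**Proof.** The first claim follows from Lemmas 5 and 6(c). Let x = p_i in any such trap, and write E_{p_b}T = M − Δ. By (6) and Lemma 6(c),
$$\frac ib\,\Delta\le i(b-i)-(\varepsilon-o(1))n^2.$$
Multiplying by b/i ≥ 1 gives
$$\Delta\le b^2-(\varepsilon-o(1))n^2=(1/9-\varepsilon+o(1))n^2.$$
Lemma 7 now shows that d(p_b) ≥ 3.

Apply Lemma 5 to the start p_b, with ε/2 in place of ε. It gives a trap (K′; p′_0, …, p′_{b′}) containing p_b, with b′ = (1/3 + o(1))n and p_b ≠ p′_{b′}. As d(p_b) ≥ 3, we have p_b ∈ K′.

All nodes of K′ have degree at least 0.3n, so p_{b−1} ∉ K′. Thus p_bp_{b−1} is the unique edge leaving K′. Following the nodes of degree 2 gives p′_j = p_{b−j}, and d(p_0) > 2 forces b′ ≤ b.

Deleting the edge p_bp_{b−1} leaves the two components K′ and K ∪ {p_1, …, p_{b−1}}. Since G is connected, it has no other nodes. ∎

## 4. SAMPLING GUARANTEES

### 4.1 Size-Constrained Sampling

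In this scenario the crawler runs until it holds n distinct nodes.

**Theorem 2.** *For sufficiently large n, put k = ⌊2n/3⌋ and b = ⌈n/3⌉. Then*
$$D(n)=bk(k-1)+b^2+\Big\lfloor\frac{b^2}4\Big\rfloor+O\Big(\frac{\log^2n}{n}\Big)=\frac{4n^3}{27}-\frac{n^2}{12}+O(n).$$
*The supremum is attained exactly when G consists of two disjoint k-cliques joined by a path p_0, …, p_b, and the walk starts at p_{⌊b/2⌋} or p_{⌈b/2⌉}.*

**Proof.** In this proof we let b vary, with k = n − b. Call G a *double trap* if it consists of two traps that share the whole path in opposite directions. Both dense sets then have k nodes. Suppose they miss μ and μ′ edges, respectively.

*The value on a double trap.* Start at an inner node p_i, and let σ be the first time at which both p_0 and p_b have been visited. Before σ, the walk has seen only inner nodes and nodes of one dense set. There are n − 1 of these, so T ≥ σ. Gambler's ruin and Lemma 6(a) give
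$$E\sigma=bk(k-1)+b^2+i(b-i)-2(b-i)\mu-2i\mu'.\tag{7}$$

We have T = σ unless the dense set reached first is not fully visited by time σ. By Lemma 6(b), this has probability O(n⁻² log n). If it happens, Lemma 6(d) applies to the other trap. Hence
$$0\le E_{p_i}T-E\sigma=O(n^{-1}\log^2n).\tag{8}$$

*The best double trap.* The right side of (7) is an integer. For fixed b, it is maximized exactly when μ = μ′ = 0 and i ∈ {⌊b/2⌋, ⌈b/2⌉}. The maximum is
$$F(b)=bk(k-1)+b^2+\lfloor b^2/4\rfloor.$$
A direct calculation gives
$$F(b+1)-F(b)=(k-1)(n-3b-2)+\big(2b+1+\lceil b/2\rceil\big).$$
For 0.33n ≤ b ≤ 0.34n and large n, the last bracket lies strictly between k − 1 and 2(k − 1). The difference is therefore positive if 3b < n and negative otherwise. So b = ⌈n/3⌉ is the unique maximizer.

By (8) and integrality, the stated barbell and starts beat every other double trap or inner start. By (5),
$$F(\lceil n/3\rceil)=M+n^2/36+O(n).$$

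*All other networks.* Suppose E_xT ≥ F(⌈n/3⌉). Lemma 8 gives two traps with x = p_i and b′ ≤ b. Lemma 6(c) applies to both p_0 and p_b, so (6) yields
$$i(b-i)\ge(1/36-o(1))n^2.$$
Hence i = (1/2 + o(1))b, and x = p′_{b−i} is also an inner node of the second trap. Lemma 8, applied to that trap, gives d(p′_{b′}) ≥ 3. This forces b′ = b. Thus G is a double trap with an inner start, a case already settled. ∎

The extra delay has a simple source. In a lollipop, a walk started midway along the path reaches the free end first about half of the time, and then never has to escape from the clique. In the barbell there is a clique at both ends. The initial b²/4 steps on the path are therefore added to the full escape time.

The next theorem shows that this effect needs a network of a particular size.

**Theorem 3.** *Fix η > 0. Let N ≥ n satisfy |N − 5n/3| ≥ ηn, where N = ∞ is allowed. The supremum of E_xT over networks with N nodes and their starting nodes is 4n³/27 − n²/9 + o(n²), uniformly in N.*

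**Proof.** For each fixed ε > 0, Lemma 8 excludes E_xT ≥ M + εn² once n is large. This includes infinite networks, because their truncations have at least 2n nodes.

For the lower bound, take k = ⌊2n/3⌋ and b = n − k. Attach a path p_1, p_2, … with N − k nodes to a node p_0 of a k-clique. A walk started at p_0 cannot collect n nodes before it hits p_b. By Lemma 6(a) and the identity in (5), this takes M + O(n) expected steps. ∎

The case N = n is the cover time, for which [10] gives a sharper result. Comparing that case with Theorem 2 shows that D(n) exceeds the largest expected cover time of an n-node network by (1/36 + o(1))n².

### 4.2 Time-Constrained Sampling

In this scenario the number of steps is fixed in advance.

**Theorem 4.** *Let n be sufficiently large. For every network, every start x and every t ≥ 0,*
$$P_x(T>t)\le\exp\Big(1-\frac{27t}{4n^3}\Big).$$
*Conversely, put k = ⌊2n/3⌋ and b = ⌈n/3⌉. For every N ≥ n, some network with N nodes has a start x such that, for all integers t ≥ 0,*
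$$P_x(T>t)\ge\Big(1-\frac1{bk(k-1)}\Big)^t.$$

**Proof.** Write D = D(n) and
$$q(t)=E_x(T-t)_+=\int_t^\infty P_x(T>s)\,ds.$$
Restarting at time ⌊t⌋ gives q(t) ≤ D·P_x(T > t), and the right side equals −Dq′(t) almost everywhere. Since q(0) ≤ D, we obtain q(t) ≤ De^{−t/D}. For t ≥ D, it follows that
$$D\cdot P_x(T>t)\le q(t-D)\le De^{1-t/D}.$$
The bound P_x(T > t) ≤ e^{1−t/D} is trivial for t < D. Theorem 2 gives D < 4n³/27, which proves the first claim.

For the converse, use the clique with a tail from the proof of Theorem 3, and kill the walk at p_b. Let W consist of the clique and p_1, …, p_{b−1}. The killed transition operator P_W is self-adjoint for the degree-weighted inner product.

Let φ equal 1 on the clique and 1 − j/b at p_j. Its Dirichlet energy is 1/b, and its squared norm is at least k(k − 1). The largest eigenvalue ρ of P_W therefore satisfies ρ ≥ 1 − 1/(bk(k − 1)).

Take a nonnegative eigenfunction ψ for ρ with maximum 1, attained at x. Since |W| = n − 1,
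$$P_x(T>t)\ge(P_W^t\psi)(x)=\rho^t.\qquad∎$$

For 0 < δ < 1, let t*(n, δ) be the least number of steps that collects n nodes with probability at least 1 − δ, from every start in every network. For large n, Theorem 4 gives
$$\Big(\frac4{27}-O\Big(\frac1n\Big)\Big)n^3\ln\frac1\delta\ \le\ t^*(n,\delta)\ \le\ \frac4{27}n^3\Big(1+\ln\frac1\delta\Big).$$
It also shows that a budget of 4n³/27 steps can fail with probability at least 1/e − o(1). The conversion from steps to nodes in [13] therefore needs a confidence factor.

For joint sampling of g networks with sufficiently large quotas n_1, …, n_g, it suffices to run (4/27)n_j³(1 + ln(g/δ)) steps in network j. By a union bound, all quotas are then met with probability at least 1 − δ.

## 5. CONCLUSION

For large n, we have determined the worst-case expected time for RW to collect n distinct nodes to within o(1) steps, together with the unique network that attains it. This gives the sharp constant 4/27 in the Barnes–Feige theorem. It also shows how far the conversion from steps to nodes in QMSampler can be improved without assumptions on the network. Our argument does not give an explicit threshold for n, and the extremal networks for small n remain to be found. The exact value of t*(n, δ) for fixed δ is also left open.
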